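# ON THE EXACT OPTIMALITY OF AN INDEX POLICY FOR RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ identical restless projects, of which exactly $m$ must be active at each instant. The projects have finitely many states, evolve in continuous time, and are irreducible under every policy. Whittle's index policy is known to be asymptotically optimal when its fluid approximation has a globally stable equilibrium. We ask when it is exactly optimal. If that equilibrium is also non-degenerate, the question is decided by the sign of one number computed from the fluid approximation. When the number is positive the policy is optimal for all large $n$, and when it is negative the policy is suboptimal for all large $n$. For strictly indexable projects and large $n$, local stability of a non-degenerate equilibrium already forces the optimal policy to agree with the index policy on a fixed neighbourhood of the equilibrium. We then allow $m$ to vary arbitrarily in time, and the rewards to vary slightly. Provided no two states respond identically to effort, there is a dichotomy, decided by an invariant-set condition on a single project. Either the project is indexable and, for all large $n$, the index policy earns exactly the time-average reward of the best controller who knows the future; or every policy that does not know the future can be made to lose an amount proportional to $n$.

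FLUID APPROXIMATIONS; WHITTLE INDEX; MARKOV DECISION PROCESSES; INVARIANT SETS; STOCHASTIC SCHEDULING

## 1. Restless bandits and exact optimality

Gittins and Jones (1974) proved that an index policy is optimal for the classical multi-armed bandit problem. Whittle (1988) carried the index over to restless projects, which change state even when they receive no effort. In doing so he gave up exact optimality, and conjectured only that the loss per project vanishes as the number of projects grows. Weber and Weiss (1990) showed that this can fail, and that it holds under a stability condition. Our purpose is to find out when the exact optimality of the classical theory survives.

We use the model of Weber and Weiss. A project has states $1,\dots,k$, where $k\ge2$. Under the active action $a=1$ or the passive action $a=2$ it moves with generator $Q^a$, whose rows sum to $0$, and earns reward at rate $g^a(j)$ in state $j$. Throughout the paper we assume that the project is irreducible for every assignment of actions to states.

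A *configuration* of $n$ projects is the row vector $x$ of the numbers in each state. An *allocation* is an integer vector $y$, with $0\le y\le x$ and $\sum_j y_j=m$, giving the numbers made active. We write $x_{>i}$ for $\sum_{j>i}x_j$, and similarly $x_{\ge i}$, and we write $e_j$ for a unit vector.

For a single project which is paid a subsidy $\nu$ while passive, the optimality equation is

$$\gamma(\nu)=\max\{g^1(j)+Q^1f(j),\ \nu+g^2(j)+Q^2f(j)\}.\tag{1}$$

Its solution $f$ is unique up to an additive constant. For any column vector $f$, define the *advantage* of effort in state $j$ by

$$D_j(f)=g^1(j)-g^2(j)+Q^1f(j)-Q^2f(j).$$

**Definition.** *The project is strictly indexable if its states can be labelled, and given indices $\nu(1)<\dots<\nu(k)$, so that for every $\nu$ the solution of (1) makes $D_j(f)-\nu$ have the same sign as $\nu(j)-\nu$.*

For any labelling, the *priority policy* makes active the $m$ projects whose states have the greatest labels. For the labelling in the definition this is Whittle's *index policy*. If $R^{(n)}_{\rm ind}$ is its time-average reward and $R^{(n)}_{\rm opt}$ is the optimum, then

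$$R^{(n)}_{\rm ind}\le R^{(n)}_{\rm opt}\le nr(m/n),\tag{2}$$

where $r(\alpha)$ is the greatest reward from one project which is active for a proportion $\alpha$ of the time. When $m/n\to\alpha$, the proportions $z_j$ of projects in the various states under the priority policy follow the *fluid approximation*

$$dz/dt=yQ^1+(z-y)Q^2,\qquad y_j=\min(\alpha,z_{\ge j})-\min(\alpha,z_{>j}).\tag{3}$$

The right-hand side is affine on each of the regions $C_i=\{z:z_{>i}\le\alpha\le z_{\ge i}\}$. An equilibrium $\pi$ is *non-degenerate*, with *marginal state* $i^*$, if $\pi_{>i^*}<\alpha<\pi_{\ge i^*}$.

Weber and Weiss proved that the second gap in (2) is $o(n)$, and that the first is also $o(n)$ if (3) has a globally stable equilibrium. Verloop (2016) extended this to other priority policies. Gast, Gaujal and Yan (2023) showed that both gaps are exponentially small if the equilibrium is uniformly attracting and non-degenerate. Hong et al. (2023) constructed other policies which need no stability condition, and Hong et al. (2024) obtained an exponentially small gap in discrete time from non-degeneracy and local stability. All these results compare a policy with the relaxed bound. As that bound is not in general attained, they cannot show that the first gap in (2) is zero.

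Exact optimality has been proved for special models, by arguments that hold for every $n$. See, for example, Ahmad et al. (2009), Liu and Zhao (2010), Ouyang and Teneketzis (2014), and Section 7 of the survey by Niño-Mora (2023). We know of no general criterion. With non-identical projects the problem is PSPACE-hard (Papadimitriou and Tsitsiklis (1999)).

Our criteria are stated in terms of $k$ affine maps. Define

$$F_i(f)(j)=\begin{cases}g^1(j)+Q^1f(j),&j\ge i,\\ D_i(f)+g^2(j)+Q^2f(j),&j\le i.\end{cases}$$

This describes a project whose subsidy is the advantage in state $i$. Write $F_i(f)=B_if+c_i$. Since $B_i$ annihilates constants, $F_i$ acts on the space $\mathcal E$ of vectors modulo constants, to which we give the norm $\|f\|=\max f-\min f$. We call $B_i$ *stable* if its eigenvalues on $\mathcal E$ have negative real parts. For any $x$, $y$, $f$ and $i$, collecting terms gives

$$\begin{aligned}y(g^1+Q^1f)+(x-y)(g^2+Q^2f)={}&xF_i(f)-D_i\sum_j(x_j-y_j)\\&-\Big\{\sum_{j>i}(x_j-y_j)(D_j-D_i)+\sum_{j<i}y_j(D_i-D_j)\Big\},\end{aligned}\tag{4}$$

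where $D_j=D_j(f)$. On $C_i$ the priority allocation makes the braces vanish, so (3) becomes $dz/dt=zB_i+\text{constant}$. Thus the $B_i$ are, up to transposition and choice of coordinates, the matrices in Lemma 2 of Weber and Weiss. There they govern the motion of the projects. Here they will govern the value of one further project.

Section 2 shows that near a stable non-degenerate equilibrium the optimal policy is the index policy, once $n$ is large. Section 3 gives a condition for exact optimality at large $n$ when that equilibrium is globally stable. The condition is necessary and sufficient apart from a borderline case. Section 4 treats a supply of effort which varies in time, and proves the dichotomy described in the abstract. Section 5 contains examples. In one of them the index policy is suboptimal for $n=2$ but optimal for all large $n$.

The letter $C$ denotes constants which do not depend on $n$ or on the time horizon.

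## 2. The optimal policy near equilibrium

In this section and the next, $0<\alpha<1$ is fixed and $m=\lfloor\alpha n\rfloor$.

**Theorem 1.** *Suppose the project is strictly indexable, that $\pi$ is a non-degenerate equilibrium of (3), and that $B_{i^*}$ is stable. Then there is a neighbourhood of $\pi$ such that, for all large $n$, every optimal stationary policy makes the index allocation whenever $x/n$ lies in that neighbourhood.*

The statement is in the spirit of the turnpike theorem of Weiss (1992) for parallel machines. We first record some consequences of irreducibility. Let $\Lambda$ be the greatest total rate of leaving a state, let $\kappa$ be the least positive transition rate, and put
$$\omega(u)=e^{-\Lambda u}(\kappa u)^{k-1}/(k-1)!,\qquad 0<u\le1/\kappa.$$

**Lemma 1.** (i) *Under any control, a project is in any given state at time $u$ with probability at least $\omega(u)$. Of $n$ projects, at least $n\omega(u)/2$ are then in that state, except with probability at most $4\Lambda u/(n\omega(u)^2)$.*

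(ii) *Under any stationary policy the chain of configurations is irreducible.*

(iii) *If one project copies the actions applied to another, the two can be coupled so that they meet after a time of mean at most $C$, and then stay together.*

*Proof.* Let $A$ be a non-empty proper set of states. Some state outside $A$ can jump into $A$ under both actions, for otherwise some assignment of actions would make the complement of $A$ closed. By repeating this observation we list the states outside $A$ so that each can jump, under either action, into $A$ or to a state listed earlier. Call such a jump a *step towards $A$*.

(i) Take $A=\{j_1\}$, with list $j_2,\dots,j_k$, and put $\phi_s(j_l)=e^{-\Lambda s}(\kappa s)^{l-1}/(l-1)!$. For $\kappa s\le1$ this is non-increasing in $l$, and hence $\partial\phi_s/\partial s\le Q^a\phi_s$ for both actions. So $\phi_{u-t}$, evaluated at the state of a project at time $t$, is a submartingale. It starts from at least $\omega(u)$ and ends as the indicator of $j_1$. The martingale part of its sum over $n$ projects has variance at most $\Lambda nu$, and Chebyshev's inequality gives the second assertion.

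(ii) To go from $x$ to $x'$, let $A=\{j:x_j<x'_j\}$, and move a project from a state with a surplus by steps towards $A$. After at most $k-1$ steps, $\sum_j|x_j-x'_j|$ has fallen by $2$. Repeat.

(iii) Until they meet, let the copier move independently, given the actions. Condition on the whole history of the other project and its actions. By (i), at the end of each interval of length $1/\kappa$ the copier is in the other's state with probability at least $\omega(1/\kappa)$. $\square$

Part (iii) is the coupling used by Weber and Weiss in their Theorem 1. The proof of (i) also shows that solutions of (3) have strictly positive components for $t>0$.

Given a function $V$ of configurations, and a configuration $w$ of $n-1$ projects, define $f_w\in\mathcal E$ by $f_w(j)=V(w+e_j)$. This is the value of one further project, as a function of its state. Under the allocation $y$ at $x$, the reward rate plus the drift of $V$ equals a term free of $y$, plus

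$$\sum_{j:\,x_j>0}y_jD_j(f_{x-e_j}).\tag{5}$$

We use two standard facts, which apply because of Lemma 1(ii) (Puterman (1994), Chapter 8). A stationary policy is optimal if and only if it maximizes (5) at every $x$ when $V$ is its own relative value function. The same is true when $V$ is the optimal relative value function.

*Proof of Theorem 1.* Write $i=i^*$, and let $f^*$ solve (1) with $\nu=\nu(i)$. Then $D_j(f^*)-D_i(f^*)$ has the sign of $j-i$, and $F_i(f^*)$ is a constant vector. By (4), the reward rate plus the drift of $xf^*$ is at most a constant $\bar R$, with equality under the index allocation whenever $x_{>i}\le m\le x_{\ge i}$. In particular $R^{(n)}_{\rm opt}\le\bar R$.

Let $U$ be the optimal relative value function, and put $H(x)=xf^*-U(x)$. By the optimality equation, the drift of $H$ under the index policy is at least $\bar R-R^{(n)}_{\rm opt}\ge0$ in the region just described. Also $\max H-\min H\le Cn$. To see this, pair off the projects of two configurations, let one system copy an optimal policy for the other, and use Lemma 1(iii).

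Put $\xi=x/n-\pi$. As $B_i$ is stable, there is an inner product with $\langle\xi,\xi B_i\rangle\le-\beta|\xi|^2$ for some $\beta>0$. Choose $\zeta$ so that the ball $|\xi|\le\zeta$ lies in the interior of $C_i$. In this ball every state holds at least $cn$ projects, for some $c>0$. Take $\eta<\zeta$, and configurations $x,x'$ in the ball of radius $\eta$. Run the index policy from $x$ until the first time $S$ at which it hits $x'$ or leaves the ball of radius $\zeta$. Let $p$ be the probability that it leaves first. As $H$ is a submartingale until $S$,

$$H(x)\le H(x')+Cnp.\tag{6}$$

We next bound $ES$. By the fluid limit theorem (Kurtz (1970)), there is a time $T(\eta)$ at which the process, from any point of the larger ball, is in the smaller ball with probability at least $1/2$, for large $n$. From there, at most $C\eta n$ steps of the kind used in Lemma 1(ii) lead to $x'$. Before $S$, each jump is of the required kind with probability at least $\kappa c/\Lambda$, and each holding time has mean at most $1/(\kappa cn)$. By repeated attempts, $ES\le C(\eta)e^{C\eta n}$, where the constant in the exponent does not depend on $\eta$.

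Now let $\Psi=\exp(\theta n|\xi|^2)$. A jump changes $n|\xi|^2$ by at most $C(|\xi|+1/n)$. So in the larger ball the drift of $\Psi$ is at most
$$\Psi\{-2\theta\beta n|\xi|^2+C\theta^2n|\xi|^2+C\},$$
which is bounded above by a constant if $\theta>0$ is small. Therefore
$$p\,e^{\theta n\zeta^2}\le e^{\theta n\eta^2}+C\,ES.$$
For small $\eta$ this makes $p$ exponentially small in $n$.

By (6), the variation of $H$ over the smaller ball tends to $0$. Hence the vectors $f_{x-e_j}$ formed from $U$ tend to $f^*$, uniformly on $|\xi|\le\eta/2$. For large $n$ the coefficients in (5) at states above $i$ therefore exceed the coefficient at $i$, and this exceeds those at states below $i$. The index allocation is then the only maximizer. $\square$

## 3. A condition for exact optimality of the index policy

In this section the labelling is arbitrary, so the results apply to any priority policy. We suppose that every solution of (3) tends to a non-degenerate equilibrium $\pi$.

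Follow the solution from $z(0)=z$, and let $i(t)$ be such that $z(t)\in C_{i(t)}$. Let $f^*$ be the zero of $F_{i^*}$ in $\mathcal E$. Define $\psi(z)=f(0)$, where

$$-df/dt=F_{i(t)}(f),\qquad f(t)=f^*\text{ for all large }t.\tag{7}$$

Lemma 2 will show that $\psi$ is well defined and continuous. Define the *margin*

$$\Delta(\alpha)=\min\big\{D_j(\psi(z))-D_l(\psi(z)):\ l<j,\ z_{>j}\le\alpha\le z_{\ge l}\big\},$$

where the minimum is over $j$, $l$ and probability vectors $z$. The constraints say that effort can reach state $j$, and can be withheld from state $l$. Nothing in this definition involves $n$.

**Theorem 2.** *Suppose every solution of (3) tends to a non-degenerate equilibrium. If $\Delta(\alpha)>0$ then, for all large $n$, the priority policy is optimal, and is the only optimal stationary policy. If $\Delta(\alpha)<0$ then it is suboptimal for all large $n$.*

*Remark.* For fixed rates, labelling and $\alpha$, the vector $\psi(z)$ is linear in the rewards. So the rewards for which $\Delta(\alpha)>0$ form an open convex cone. If this cone is not empty, the undecided case $\Delta(\alpha)=0$ is its boundary, and has measure zero.

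We need three lemmas. The first concerns the fluid approximation.

**Lemma 2.** *The matrix $B_{i^*}$ is stable, and there is a time $T_0$ after which every solution of (3) stays in the interior of $C_{i^*}$. Each solution lies in exactly one region at all but countably many times. The function $\psi$ is continuous.*

*Proof.* A solution which tends to $\pi$ eventually obeys the linear equation on $C_{i^*}$, and so eventually lies in the translate by $\pi$ of the stable subspace of $B_{i^*}$. For each $t$, the map $z(0)\mapsto z(t)$ has a Lipschitz inverse. So if that subspace were proper, only a null set of initial points could be attracted to $\pi$. Thus $B_{i^*}$ is stable, and $\pi$ has a forward-invariant open neighbourhood inside $C_{i^*}$. Compactness now gives $T_0$.

If $z(t)$ lies in two regions, then $z_{>i}(t)=\alpha$ for some $i$. Suppose this holds for a fixed $i$ on an uncountable set $Z$ of positive times. Let $v$ be the affine vector field which agrees with (3) on $C_i$. Put $\ell_0(z)=z_{>i}-\alpha$, and let $\ell_{s+1}$ be the derivative of $\ell_s$ along $v$. At times in $Z$ we have $dz/dt=v(z)$. The derivative of a function vanishes at every non-isolated zero. By induction, therefore, every $\ell_s(z(t))$ vanishes on $Z$ outside a countable set.

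From a point at which all the $\ell_s$ vanish, the integral curve of $v$ stays in the hyperplane $z_{>i}=\alpha$, by analyticity. While its components are positive it solves (3), and solutions of (3) keep positive components. So $z(t)$ stays in the hyperplane for ever. This contradicts its convergence to the non-degenerate point $\pi$.

Finally, let $d\Phi/dt=\Phi B_{i(t)}$, with $\Phi(0)=I$. For $T\ge T_0$,

$$\psi(z)=\int_0^T\Phi(t)c_{i(t)}\,dt+\Phi(T)f^*.\tag{8}$$

For almost every $t$, the label $i(t)$ is unchanged by a sufficiently small change in $z$. Continuity follows by bounded convergence. $\square$

Note also that $\|\Phi(T)\|\to0$ as $T\to\infty$, uniformly in $z$.

The next lemma is an exact counterpart of (7) for finite $n$. With Section 4 in view, we allow $m$ and the rewards to be step functions of time, the rewards remaining within $1$ of their given values. Two configurations are *neighbours* if they differ in the state of one project. Write $\operatorname{osc}f$ for the maximum of $\|f_w-f_{w'}\|$ over neighbours $w,w'$.

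**Lemma 3.** *Let $V$ be a finite-horizon value function, or the relative value function, of the priority policy. Let $\mathcal A$ be the generator of $n-1$ projects under the priority policy with $(m-1)^+$ of them active. Then, in $\mathcal E$,*

$$-\partial f_w/\partial t=\mathcal Af_w+F_{i(w)}(f_w)+\rho_w,\qquad\|\rho_w\|\le C\operatorname{osc}f.\tag{9}$$

*Here $\mathcal A$ acts on the variable $w$, and $i(w)$ is the state of the $m$th highest project in $w$. We take $i(w)=k$ if $m=0$, and $i(w)=1$ if $m=n$.*

*Proof.* Suppose $0<m<n$, put $i=i(w)$, and write out the equation for $V$ at $w+e_j$. The highest $m-1$ projects of $w$ are active, whatever $j$ may be. If $j\ge i$, the added project takes the remaining unit of effort. If $j<i$ it is passive, and that unit goes to a project of $w$ in state $i$, where by (5) it contributes $D_i(f_{w-e_i+e_j})$. On discarding terms which do not depend on $j$, we obtain (9) with

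$$\rho_w(j)=1_{\{j<i\}}\{D_i(f_{w-e_i+e_j})-D_i(f_w)\}.$$

If $m$ is $0$ or $n$, the same calculation gives $\rho_w=0$. $\square$

The remainder $\rho_w$ is a second difference of $V$. Although the priority policy produces kinks, the noise in the system smooths them out, as follows.

**Lemma 4.** *For $0<\delta\le1/\kappa$ there is an $n(\delta)$, not depending on the function $m(\cdot)$, with the following property. If $n\ge n(\delta)$, and (9) holds on $[t,t+\delta]$ with $\|f_w\|\le M$ for all $w$, then $\operatorname{osc}f(t)\le C\delta(1+M)$, where $C$ does not depend on $\delta$.*

*Proof.* Take $t=0$, and let $W$ be the process with generator $\mathcal A$. By (9), $f_w(0)$ differs from $E_wf_{W(\delta)}(\delta)$ by at most $C\delta(1+M)$. So it suffices to show that, from neighbouring initial configurations, the laws of $W(\delta)$ are within $C\delta$ in total variation. Fix $L$, to be chosen below, and take $n\ge2L/\delta$.

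The total rate $q_{jl}(w,s)$ of jumps from $j$ to $l$ at time $s$ is Lipschitz in $w$, with a constant independent of $n$ and $m$. Couple the two processes to make the same jumps whenever possible. They then make a different jump before time $\delta-L/n$ with probability at most $C\delta$. By Lemma 1(i) there is a $c>0$, depending on $\delta$ but not on $L$, such that every state holds at least $cn$ projects at that time, with probability $1-o(1)$. It remains to consider the last interval, of length $L/n$, starting from such a configuration $w$ and a neighbour $w+e_{j''}-e_{j'}$.

On this interval, replace the rates of both processes by $q_{jl}(w,s)$, with $w$ frozen. The expected number of jumps is at most $\Lambda L$. By the Lipschitz property, the replacement changes each law by at most $C(1+L)L/n$. Each process is now displaced by
$$\sum_{j\ne l}N_{jl}(e_l-e_j),$$
where the $N_{jl}$ are independent Poisson variables whose means are the same for both processes.

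For each state $j$, one of the two actions is applied to at least half the projects there, on average over the interval. These actions define an irreducible chain. It has a path from $j'$ to $j''$, of at most $k-1$ edges, on each of which $EN_{jl}\ge\kappa cL/2$. Adding $1$ to the variables on this path shifts the displacement by $e_{j''}-e_{j'}$. A Poisson variable $N$ of mean $\lambda$ is at total variation distance $\frac12E|N/\lambda-1|\le\lambda^{-1/2}$ from $N+1$. So the two laws are within $k(\kappa cL/2)^{-1/2}$. Choose $L$ to make this less than $\delta$, and then take $n$ large. $\square$

*Proof of Theorem 2.* Form $f_w$ from the relative value function of the priority policy, and let $M_n=\max_w\|f_w\|$. We claim that

$$f_{w}\to\psi(z)\quad\text{whenever }n\to\infty\text{ and }w/n\to z.\tag{10}$$

By Lemma 4, $\operatorname{osc}f=o(1+M_n)$. Start $W$ from $w$, and let $d\Phi_n/dt=\Phi_nB_{i(W(t))}$, with $\Phi_n(0)=I$. The left-hand side of (9) is now zero, so Dynkin's formula gives

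$$f_w=E\Big[\int_0^T\Phi_n(t)\{c_{i(W(t))}+\rho_{W(t)}\}\,dt+\Phi_n(T)f_{W(T)}\Big].$$

By the fluid limit theorem, $W(t)/n\to z(t)$ in probability. By Lemma 2, $i(W(t))\to i(t)$ in probability for almost every $t$. Hence $\Phi_n\to\Phi$ uniformly on $[0,T]$, in probability and boundedly. Comparison with (8) gives, for each fixed $T\ge T_0$,

$$\|f_w-\psi(z)\|\le o(1+M_n)+\|\Phi(T)\|(M_n+\|f^*\|).\tag{11}$$

Choose $T$ so that $\|\Phi(T)\|\le1/2$ for all $z$, and apply (11) along a convergent subsequence of configurations attaining $M_n$. This shows that $M_n$ is bounded. Letting $n\to\infty$ and then $T\to\infty$ in (11) now proves (10).

Suppose that at $x$ the priority policy has an active project in state $j$ and a passive project in state $l\ne j$. Then $l<j$ and $x_{>j}<m<x_{\ge l}$. If $\Delta(\alpha)>0$, then (10) and compactness give
$$D_j(f_{x-e_j})>D_l(f_{x-e_l})$$
for all such $x$, $j$ and $l$, once $n$ is large. So the priority allocation is the only maximizer of (5) at every $x$.

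If $\Delta(\alpha)<0$, choose $z$, $j$ and $l$ giving a negative value. By continuity of $\psi$, we may move $z$ slightly so that its components are positive and $z_{>j}<\alpha<z_{\ge l}$. For large $n$, a configuration with $x/n$ near $z$ has an active project in $j$ and a passive one in $l$. By (10), exchanging their actions increases (5). The priority policy is therefore not optimal. $\square$

## 4. Optimality without forecasts

The indices do not depend on $\alpha$, so the index policy can be used when the supply of effort varies. Time-varying problems are usually treated with Lagrange multipliers computed from a model of the future, as in Brown and Smith (2020) and Brown and Zhang (2022). We ask when the future can be ignored without loss.

An *$\varepsilon$-environment* consists of right-continuous step functions $\alpha(t)\in[0,1]$ and $g^a_t$, with $|g^a_t(j)-g^a(j)|\le\varepsilon$. At time $t$ exactly $\lfloor n\alpha(t)\rfloor$ projects must be active. We write $D^t_j$ and $F^t_i$ for the maps formed from the rewards $g^a_t$.

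A policy is *forecast-free* if the joint law of its states and actions on $[0,t)$ is the same in any two environments which agree on $[0,t)$. Let $J_T$ be its expected reward over $[0,T]$. Let $J^*_T$ be the maximum for a controller who is told the whole environment at the outset. The *regret* of the policy is $\limsup_{T\to\infty}(J_T^*-J_T)/T$.

**Condition K.** *For some labelling of the states, there are a non-empty compact convex set $K\subset\mathcal E$ and a number $\tau>0$ such that, for every $f\in K$,*

$$D_1(f)<\dots<D_k(f)\qquad\text{and}\qquad f+\tau F_i(f)\in\operatorname{int}K,\quad i=1,\dots,k.$$

The conditions are strict, so $K$ may be taken to be a polytope, and then only its vertices need be checked. Sets of this kind are familiar in control theory (Blanchini (1999)).

**Theorem 3.** (i) *Suppose Condition K holds. Then the project is strictly indexable, with the same labelling. There are $\varepsilon>0$, $n_0$ and a vector $h$ such that, for $n\ge n_0$, in every $\varepsilon$-environment, for every horizon $T$ and from every initial configuration, the index policy maximizes the expected sum of the reward over $[0,T]$ and the terminal reward $x(T)h$. In particular its regret is zero, and $R^{(n)}_{\rm ind}=R^{(n)}_{\rm opt}$ for all $n\ge n_0$ and all $0\le m\le n$.*

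(ii) *Suppose Condition K fails, and that no two of the functions $D_1,\dots,D_k$ are identical. Then for every $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, every forecast-free policy has regret at least $cn$ in some $\varepsilon$-environment.*

Thus, when the $D_j$ are distinct, if any forecast-free policy has regret $o(n)$ uniformly over $\varepsilon$-environments, then Whittle's indices exist and his policy has no regret at all for large $n$ (and possibly smaller $\varepsilon$). Part (ii) does not assume indexability.

*Remark.* Condition K also implies that (3) is globally stable for every $\alpha$. Each $I+\tau B_i$ is a strict contraction in the norm whose unit ball is $K-K$. The difference of two solutions of (3) is driven by convex combinations of the $B_i$, and so decays exponentially in the dual norm. The hypotheses of indexability and stability in the theorem of Weber and Weiss thus reappear here as conclusions. Their counterexample has distinct $D_j$ and an unstable $B_2$, so it falls under (ii).

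*Proof of Theorem 3(i).* The map $f\mapsto f+\tau F_i(f)$ has a fixed point $f^i\in K$. Since the advantages increase with $j$, the vector $f^i$ solves (1) with subsidy $\nu(i)=D_i(f^i)$, and the two actions tie in state $i$ alone. So the $\nu(i)$ are distinct.

The relative value function of the policy which is passive exactly on $\{1,\dots,i\}$ is affine in $\nu$. It equals $f^i$ at $\nu(i)$ and $f^{i+1}$ at $\nu(i+1)$. By interpolation, this policy is strictly optimal in every state for $\nu$ strictly between these two values. Similarly the active action is strictly optimal everywhere for $\nu<\nu(1)$, and the passive action for $\nu>\nu(k)$. None of these open intervals can contain a $\nu(j)$, since at $\nu(j)$ there is a tie. By induction $\nu(1)<\dots<\nu(k)$, and strict indexability follows.

Next we use a maximum principle, of the kind introduced for parabolic systems by Weinberger (1975). Take $h\in\operatorname{int}K$. Choose a compact convex set $K'\subset\operatorname{int}K$ which contains $h$ and a fixed neighbourhood of all the points $f+\tau F_i(f)$, $f\in K$. Form $f_w(t)$ from the value function of the index policy with terminal reward $x(T)h$, so that $f_w(T)=h$.

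Suppose $f_w(s)\in K$ for all $w$ and all $s\in[t,T]$. Then $\operatorname{osc}f(s)\le C\delta$ on this interval when $n\ge n(\delta)$. For $s\le T-\delta$ this is Lemma 4, and for later $s$ it follows by integrating (9) from $T$. So if $\delta$ and $\varepsilon$ are small enough,

$$G_w(s)=f_w(s)+\tau\{F^s_{i(w)}(f_w(s))+\rho_w(s)\}\in K'.$$

Equation (9) now reads $-\partial f_w/\partial t=\mathcal Af_w+(G_w-f_w)/\tau$. Hence, with $W(t)=w$,

$$f_w(t)=E\Big[\int_t^T\tau^{-1}e^{-(s-t)/\tau}G_{W(s)}(s)\,ds+e^{-(T-t)/\tau}h\Big].$$

This is an average of points of $K'$, and so lies in $K'$. By continuity in $t$, no $f_w(t)$ can ever leave $K$.

On $K$ the differences $D_{j+1}-D_j$ have a positive lower bound. The configurations $x-e_j$ and $x-e_l$ are neighbours. So, for small enough $\delta$ and $\varepsilon$,
$$D^t_j(f_{x-e_j})>D^t_l(f_{x-e_l})\qquad\text{whenever }j>l\text{ and }x_j,x_l>0.$$
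The index allocation therefore maximizes (5), and its value function solves the dynamic programming equation. The choices of $\delta$ and $\varepsilon$ did not depend on $T$ or on the environment. Omitting the terminal reward gives $J^*_T-J_T\le n\|h\|$ for all $T$. $\square$

For part (ii) we pass to a fluid control problem. Let $\pi^1$ be the equilibrium distribution of $Q^1$. From now on $h$ is the solution of $g^1+Q^1h=\text{constant}$ with $\pi^1h=0$. For an environment on $[0,T]$, a *control* is a measurable $y(t)$ satisfying

$$0\le y\le z,\qquad\sum_jy_j=\alpha(t),\qquad dz/dt=yQ^1+(z-y)Q^2,\qquad z(0)=\pi^1.$$

Its value is
$$I(y)=\int_0^T\{yg_t^1+(z-y)g_t^2\}\,dt+z(T)h.$$

Given finitely many environments, call a family of controls, one for each, *consistent* if two controls agree almost everywhere on $[0,t)$ whenever their environments agree there. Let $P(\varepsilon)$ be the statement that, for every $T$, every finite set of $\varepsilon$-environments on $[0,T]$ has a consistent family of optimal controls. Theorem 3(ii) is immediate from the next two lemmas.

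**Lemma 5.** *If $P(\varepsilon)$ fails, there is a $c>0$ such that, for all large $n$, every forecast-free policy has regret at least $cn$ in some $\varepsilon$-environment.*

*Proof.* Take a finite set of environments on $[0,T]$ for which $P(\varepsilon)$ fails, and let $\bar I$ be the average of their optimal values. The constraints and the value are linear in $(y,z)$. By weak compactness, there is therefore a $c'>0$ such that every consistent family has average value at most $\bar I-2c'$. This remains true if the initial point and the functions $\alpha(t)$ are slightly perturbed.

Construct a random environment from independent blocks. Each block consists of a uniformly chosen member of the finite set, followed by a period of length $L$ in which $\alpha=1$ and the rewards are unperturbed. During that period there is no choice of action. If it begins with expected proportions $z$, it yields $L\pi^1g^1+zh+o(1)$ per project, as $L\to\infty$. It ends with proportions whose expected distance from $\pi^1$ is $o(1)+O(n^{-1/2})$.

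Consider a forecast-free policy in any block after the first, and condition on the environments in earlier blocks. The expected proportions of projects, and of active projects, satisfy the fluid equations exactly, with $\lfloor n\alpha(t)\rfloor/n$ in place of $\alpha(t)$. They form a consistent family. So for large $L$ and $n$ the mean reward per project in the block is at most $L\pi^1g^1+\bar I-3c'/2$.

An informed controller can follow an optimal fluid control $y(t)$, with path $z(t)$. He makes a fraction $y_j(t)/z_j(t)$ of the projects in state $j$ active, rounding and changing as few actions as are needed to meet the constraint. His allocation differs from $ny(t)$ by at most $C(1+|x(t)-nz(t)|)$. By Gronwall's inequality, his mean reward per project in the block is at least $L\pi^1g^1+\bar I-c'/2$ for large $L$ and $n$.

The mean loss is thus at least $c'n$ per block. The time-average losses are bounded, so by Fatou's lemma some realization of the environment gives regret at least $c'n/(T+L)$. $\square$

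**Lemma 6.** *If the $D_j$ are distinct and $P(\varepsilon)$ holds for some $\varepsilon>0$, then Condition K holds.*

*Proof.* Fix a labelling and a measurable function $i(t)$. Let $f$ solve $-df/dt=F^t_{i(t)}(f)$, with $f(T)=h$. Integration of (4) shows that, for every control,

$$I(y)=I_0-\int_0^T\Big\{\sum_{j>i}(z_j-y_j)(D^t_j-D^t_i)+\sum_{j<i}y_j(D^t_i-D^t_j)\Big\}dt,\tag{12}$$

where $i=i(t)$, the advantages are evaluated at $f(t)$, and $I_0$ does not depend on $y$. The same identity holds on any interval, for any initial point and any terminal vector $h'$.

Suppose that on a short interval the numbers $D^t_j(h')$ increase with $j$, by amounts bounded away from zero. Let $i(t)$ be the region visited by the priority control. If the interval is short enough, $f$ stays near $h'$, so the differences of advantages in (12) are positive. The priority control makes the braces vanish, and their vanishing determines the control. So *on a short interval the priority control is the only optimal control*. The rest of the proof has four steps.

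*Step 1: the numbers $D_j(h)$ are distinct.* Follow a short unperturbed interval by one of length $1$ on which $\alpha=1$ and the active reward is $g^1+p$, with $\max_j|p(j)|\le\varepsilon$. In $\mathcal E$, the effective terminal vector for the short interval is
$$h'=h+\int_0^1e^{uQ^1}p\,du.$$
The integral operator is invertible, so $h'$ ranges over a neighbourhood of $h$.

Suppose $D_j(h)=D_l(h)$ with $j\ne l$. As $D_j-D_l$ is affine and not identically zero, it takes both signs near $h$. So there are two choices of $h'$, each giving distinct advantages, which rank the states differently. For a suitable $\alpha$ the two rankings give different allocations at $\pi^1$. The two environments then agree on the short interval, but their optimal controls do not. This contradicts $P(\varepsilon)$.

Label the states so that $D_1(h)<\dots<D_k(h)$. Reduce $\varepsilon$ so that these numbers are more than $8\varepsilon$ apart.

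*Step 2: the priority control is optimal in every $\varepsilon$-environment.* Divide $[0,T]$ into short intervals, with endpoints $t_s$. Given an environment, let its $s$th variant agree with it before $t_s$, and afterwards have $\alpha=1$ and unperturbed rewards. For this variant the effective terminal vector at $t_s$ is $h$. So every optimal control for it is the priority control on $[t_{s-1},t_s]$. Apply $P(\varepsilon)$ to the set of all the variants, the last of which is the given environment.

*Step 3: the advantages are always ordered.* Let $i(t)$ be any step function, and take any permitted rewards. On $[0,T]$ the $z_j$ are bounded below by a positive constant, under every control. On each of a succession of short intervals, set $\alpha(t)$ equal to the value of $z_{>i}+z_i/2$ at the start of that interval. Under the priority control we then have $z_{>i(t)}<\alpha(t)<z_{\ge i(t)}$, with uniform slack. This control makes the braces in (12) vanish, and by Step 2 it is optimal.

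On any short interval we may reverse the action for a small mass in a state $j\ne i(t)$, and compensate in state $i(t)$. Because of the slack, the resulting control is feasible on $[0,T]$. By (12) and optimality,

$$D^t_j(f(t))\ge D^t_{i(t)}(f(t))\ge D^t_l(f(t)),\qquad j>i(t)>l.\tag{13}$$

Let $\mathcal R\subset\mathcal E$ be the set of all values of $f(0)$, as $T$, the step function $i(\cdot)$ and the permitted rewards vary. We may prefix an interval with any label and any permitted rewards. Choosing those rewards to raise $D_i$ and lower $D_{i+1}$, we see from (13) that $D_{i+1}-D_i\ge\varepsilon$ on $\mathcal R$, for each $i<k$.

*Step 4: construction of $K$.* By (13), the equation for $f$ is the dynamic programming equation of a single project with the time-varying subsidy $D^t_{i(t)}(f(t))$. A project which copies the actions of another receives the same subsidy. So Lemma 1(iii) gives $\|f(0)\|\le C$, whatever $T$ may be. Hence the closed convex hull $K$ of $\mathcal R$ is compact, and $D_1<\dots<D_k$ on $K$.

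Let $\max_j|p(j)|\le\varepsilon$. Prefixing an interval with label $i$ and rewards $g^a+p$ shows that the flow of the vector field $F_i+p$ maps $\mathcal R$ into itself. This flow is affine, so it also maps $K$ into itself. In time $\tau$ it takes $f\in K$ to $f+\tau F_i(f)+\tau p+O(\tau^2)$. Given a linear functional $\ell$ of norm $1$ on $\mathcal E$, choose $p$ with $\ell(p)\ge\varepsilon$. Then
$$\ell(f+\tau F_i(f))\le\max_K\ell-\tau\varepsilon+C\tau^2.$$
For small $\tau$ this places $f+\tau F_i(f)$ in the interior of $K$. $\square$

## 5. Examples

**Example 1.** Both signs occur in Theorem 2. Take $k=3$. Under either action a project is sent, at rate $1$, to a uniformly chosen state. An active project in state 3 also jumps to state 1 at rate $1$. Let $g^2=0$ and $g^1=(0,b,2)$, with $0<b<2$.

Writing $u=f(3)-f(1)$, we have $D_1=0$, $D_2=b$ and $D_3=2-u$. The project is strictly indexable, with indices $0$, $b$ and $2$. The $u$-components of $F_1$, $F_2$ and $F_3$ are $2-2u$, $2-b-2u$ and $-u$.

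Take $1/2<\alpha<1$. Equation (3) gives $dz_2/dt=1/3-z_2$ and $dz_3/dt=1/3-z_3-\min(\alpha,z_3)$. So every solution tends to $\pi=(1/2,1/3,1/6)$, and $i^*=1$. The vector $f^*$ has $u=1$, and $\psi(z)$ always has $0\le u\le1$. From a point with $z_2\ge1/3$, $z_3\ge1/6$ and $z_2+z_3=\alpha$, the solution stays in $C_1$, so that $\psi(z)=f^*$. It follows that
$$\Delta(\alpha)=\min(b,1-b).$$
The index policy is the same for all $b$, and is always asymptotically optimal. For large $n$ it is exactly optimal if $b<1$, and suboptimal if $b>1$.

**Example 2.** The restriction to large $n$ cannot be removed. Let

$$Q^1=\begin{bmatrix}-2&0&2\\0&-1&1\\1&1&-2\end{bmatrix},\qquad Q^2=\begin{bmatrix}-1&0&1\\1&-1&0\\1&1&-2\end{bmatrix},$$

with $g^1=(0,b,1)$ and $g^2=0$. In the coordinates $u=f(3)-f(1)$ and $v=f(3)-f(2)$, we have $D_1=u$, $D_2=u+b$, $D_3=1$, and

$$\begin{aligned}F_1&=(1-3u-v,\ 1-b-u-2v),\\F_2&=(1-b-3u-v,\ 1-b-u-2v),\\F_3&=(-2u-v,\ -2v).\end{aligned}$$

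For $0<b<1/4$, each field points strictly into the rectangle $|u|\le3/4$, $|v|\le1$, on which the advantages are strictly ordered. So Condition K holds, and the index policy is optimal for all large $n$ and all $m$.

Now take $n=2$, $m=1$ and, for the moment, $b=0$. The priority policy has average reward $153/283$. Its relative values, multiplied by $283$, are as follows.

| States of the two projects | 1, 1 | 1, 2 | 2, 2 | 1, 3 | 2, 3 | 3, 3 |
|---|---|---|---|---|---|---|
| Relative value | $-16$ | $-59$ | $-106$ | $35$ | $0$ | $50$ |

When the projects are in states 1 and 2, making the one in state 1 active gives a reward rate plus drift of $161/283$, which is an improvement. By continuity, the index policy is suboptimal for $n=2$ when $b>0$ is small.

**Example 3.** Whittle (1988) modelled workers who tire and recover by an Ehrenfest process. We consider the version in which both kinds of transition can occur under both actions. The states are $0,\dots,N$, and $Q^a=\lambda_aS^++\mu_aS^-$, where

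$$S^+f(j)=(N-j)\{f(j+1)-f(j)\},\qquad S^-f(j)=j\{f(j-1)-f(j)\}.$$

The four rates are positive, $g^1(j)=j$ and $g^2=0$. Assume $\chi=\mu_1\lambda_2-\lambda_1\mu_2\ge0$, which says that the equilibrium mean state is at least as high at rest as at work. We verify Condition K.

Write $\nabla f(j)=f(j)-f(j-1)$, $\theta_a=\lambda_a+\mu_a$ and $\theta=\min(\theta_1,\theta_2)$. Then

$$\nabla Q^af(j)=\lambda_a(N-j)\{\nabla f(j+1)-\nabla f(j)\}+\mu_a(j-1)\{\nabla f(j-1)-\nabla f(j)\}-\theta_a\nabla f(j).$$

So for small $\tau$ the matrix $I+\tau Q^a$ preserves convexity. Moreover $\nabla F_i(f)(j)$ equals $1+\nabla Q^1f(j)$ for $j>i$, and $\nabla Q^2f(j)$ for $j\le i$. Hence $I+\tau B_i$ contracts the norm $\max|\nabla f|$ by the factor $1-\tau\theta$.

Let $d(j)=D_j(f)$, and let $K_0$ be the set of convex $f$ with
$$\max|\nabla f|\le1/\theta,\qquad\nabla d\ge\theta_2/(2\Lambda).$$
This set is compact and convex, and contains $0$. We claim that $f\mapsto f+\tau F_i(f)$ preserves it. The bound on $\nabla f$ is preserved by the contraction just noted. As $d$ is increasing, the image is the maximum of the convex vectors $f+\tau(g^1+Q^1f)$ and $f+\tau(d(i)+Q^2f)$, and so is convex.

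The identity $S^-S^+-S^+S^-=S^+-S^-$ shows that the new vector of advantages is

$$(I+\tau G_i)d-\tau Q^2g^1+\tau\chi(S^+-S^-)f.$$

Here $G_i$ is the birth-and-death generator which has active upward rates at states $j\ge i$, active downward rates at states $j>i$, and passive rates otherwise. The increments of the first term are at least $(1-2\tau\Lambda)\theta_2/(2\Lambda)$. Those of the second equal $\tau\theta_2$. Those of the third are non-negative, because $(S^+-S^-)f(j)=(N-j)\nabla f(j+1)+j\nabla f(j)$ and $f$ is convex. This proves the claim.

Adding to $K_0$ a small closed ball in the norm $\max|\nabla f|$ gives a set satisfying Condition K. So for every sufficiently large workforce it is exactly optimal, in time average, to employ the freshest workers, however the number required varies.

## 6. Conclusions

Under global stability and non-degeneracy, the fluid approximation determines more than the limiting reward per project. Apart from the case $\Delta(\alpha)=0$, it decides whether the index policy is optimal for every sufficiently large finite system. This is possible because the choice of action depends only on an ordering of advantages, and those advantages converge uniformly. Theorem 3 explains the special position of Whittle's policy. When the $D_j$ are distinct, the index policy manages without forecasts whenever any policy can.

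Several questions remain. We have not treated degenerate equilibria in Theorems 1 and 2, and the case $\Delta(\alpha)=0$ is undecided. Our estimate in Lemma 4 is crude, and gives no useful numerical value for $n_0$. We have also not estimated how often the conditions hold for randomly generated projects. Example 1 shows that they are strictly stronger than those needed for asymptotic optimality. Finally, the proofs use the fact that projects jump one at a time, and we make no claim for the discrete-time model.
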